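# Depth First Hurts and Then Helps: The Sample Complexity of the Gibbs Algorithm for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic upper bounds suggest that deeper and narrower networks generalize better, but upper bounds alone cannot rank architectures. We prove matching upper and lower bounds for the Gibbs algorithm on wide, fully connected networks with a standard Gaussian prior and shaped ReLU activation. Let $d_0$ be the input dimension, $d$ the width, and $L$ the depth. Up to logarithmic factors, the algorithm has a threshold at $n=\min\{\sqrt{d_0dL},\,d/L\}$ samples. Below it, for any labels and any temperature, the algorithm does no better than a low-degree polynomial classifier. Above it, the algorithm approaches the Bayes risk of every task that depends on a bounded number of coordinates. The threshold rises with depth until $L\asymp(d/d_0)^{1/3}$ and then falls, down to $d_0$. The converse rests on a spectral concentration inequality for the internal representations that is strong enough to hold under the posterior.

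## I. Introduction

A basic question about deep neural networks (DNNs) is how the architecture affects the amount of data needed to learn. Information theory approaches it by bounding the generalization error through the dependence between the data and the learned weights [2]. The Gibbs algorithm is the standard test case for such bounds [3], [4].

He and Goldfeld [1] brought depth into this framework. For networks with injected noise, they bounded the generalization error of the Gibbs algorithm by a quantity that decreases as the network becomes deeper or narrower. They asked how broadly deeper and narrower networks are really better, and proposed studying deterministic networks and the excess risk.

An answer must control the population risk, since a network that ignores its input has a small generalization error too. It must also include a converse, since one architecture beats another only if the other provably fails. This paper gives both for a standard family of deterministic nonlinear networks.

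### A. Main Contributions

We determine the learning curve of the optimally tuned Gibbs algorithm, outside transition windows of logarithmic size, for every task on the hypercube whose label depends on a bounded number of coordinates (Theorem 1). The result covers all depths from a constant up to order $d/d_0$. For a noiseless target of threshold degree $r$, such as the parity of $r$ bits, the sample complexity is

$$
n_\star=\min\Big\{d_0^{\,r},\ \sqrt{d_0\,d\,L},\ \frac dL\Big\}\tag{1}
$$

up to powers of $\log d_0$. The three terms correspond to three ways of learning: using the random features as they are, specializing a few neurons, and amplifying the relevant directions slightly in each of many layers. Depth makes the second more expensive and the third cheaper.

The main work is to show that no other mechanism, and no combination of these, does better. We prove that the Gram matrix of the last hidden layer lies within a factor $1\pm t$ of its infinite-width limit in the positive semidefinite order (Theorem 2). The sample size may be any fixed power of $d_0$, and the failure probability is exponentially small in the sample size. The estimate therefore survives conditioning on arbitrary labels.

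### B. Related Works

Prior-mass arguments show that random interpolating networks generalize when a small teacher exists [5], [6]. These upper bounds grow with both width and depth. Learnability that is insensitive to width is known for a different, mean-field scaling of the prior [7].

With depth and sample size fixed, wide Bayesian networks become Gaussian processes [8], [9], and kernel methods obey a polynomial approximation barrier [10]. Shaping the activation keeps the prior nondegenerate at large depth [11], [12].

The closest work is by Hanin and Zlokapa. They identified $nL/d$ as the effective depth of the posterior in linear networks [13]. For a cubic shaped activation and $n<d_0$, they derived the generic criterion $nL/d\to0$ for kernel behavior, at a physics level of rigor [14]. Hanin and Jiang [15] study this scaling through the covariance SDE of [12]. For the shaped ReLU, Theorem 2 proves that the criterion is sufficient for weakly correlated inputs whose Gram matrix has bounded norm. Theorem 1 shows that it can fail when $n\gg d_0$.

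Comparing the prior costs of kernel learning, neuron specialization, and Gaussian feature amplification is an idea of Rubin, Davidovich, and Ringel [16], who use scaling arguments at fixed depth. Relative spectral concentration for two-layer tangent kernels appears in [17]. We know of no earlier matching bounds for a nonlinear network whose depth, width, and sample size all grow.

### C. Paper Outline

Section II sets up the problem and Section III states the learning curve. Sections IV and V present the converse and the matching constructions. Section VI discusses limitations. All proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\preceq$ for the positive semidefinite order. The entrywise product is $A\circ B$, and $A^{\circ i}$ is the entrywise power, with $A^{\circ0}=J:=\mathbf 1\mathbf 1^\top$. Scalar functions act entrywise, $\operatorname{diag}A$ is the vector of diagonal entries, and $\operatorname{sign}0=1$. The Kullback–Leibler divergence is $\mathsf D_{\mathsf{KL}}$. Positive constants $c,C$ may change from line to line and never depend on $n,d_0,d,L$.

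### B. Supervised Learning Problem

Let $X$ be uniform on $\{\pm1\}^{d_0}$, with label $Y\in\{\pm1\}$. The dataset $D_n$ consists of $n$ independent copies of $(X,Y)$. The task is *$k$-sparse* if the law of $Y$ given $X$ depends on only $k$ coordinates, which by symmetry we take to be the first $k$.

The network computes

$$
T_0=\frac{(1,X)}{\sqrt{d_0+1}},\qquad T_l=\frac{\phi(W_lT_{l-1})}{\sqrt d}\in\mathbb R^d\quad(1\le l\le L),\qquad \hat Y=\operatorname{sign}\langle W_{L+1},T_L\rangle .
$$

The activation is the shaped ReLU [11], [12],

$$
\phi(z)=\sqrt{1-\eta}\,z+\sqrt\eta\,|z|,\qquad \eta=\nu/L .
$$

Here $\nu>0$ is fixed, $L\ge\max\{2,2\nu\}$, and all constants may depend on $\nu$. The choice $\nu=L/2$ gives the ordinary ReLU network of any fixed depth $L\ge2$.

Under the prior $\pi$, all weights are independent $\mathcal N(0,1)$. Let $\mathcal L_{\mathsf P}$ and $\mathcal L_{\mathsf E}$ be the population and empirical 0–1 risks. The Gibbs algorithm with inverse temperature $\alpha\in[0,\infty]$ samples from

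$$
P^\alpha_{W|D_n}(dw)\propto e^{-\alpha\mathcal L_{\mathsf E}(w)}\,\pi(dw),
$$

where $\alpha=\infty$ is understood as a limit. Its expected population risk is $\mathsf R(n,\alpha)$.

Let $R_j$ be the smallest risk of a classifier $\operatorname{sign}p(X)$ with $\deg p\le j$. For a $k$-sparse task, $R_k$ is the Bayes risk. The *threshold degree* of a Boolean function $g$ is the least degree of a polynomial whose sign is $g$.

## III. Learning Curve of the Gibbs Algorithm

Define

$$
N_-=\min\Big\{\sqrt{\frac{d_0dL}{\log d_0}},\ \frac dL\Big\},\qquad N_+=\min\Big\{\sqrt{d_0dL},\ \frac dL\log^2d_0\Big\}.
$$

For large $d_0$ we have $N_-\le N_+\le N_-\log^2d_0$.

**Theorem 1 (Learning curve).** *Fix integers $j\ge0$ and $k\ge1$, and $\varepsilon\in(0,1)$. There is a constant $C$ such that the following hold whenever $d_0\ge C$ and $d\ge Cd_0L$.*

*(i) If $n\le\min\{d_0^{\,j+1},N_-\}/C$, then $\mathsf R(n,\alpha)\ge R_j-\varepsilon$ for every task, sparse or not, and every $\alpha\in[0,\infty]$.*

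*(ii) If $Cd_0^{\,j}\le\min\{n,N_-\}$, then $\mathsf R(n,\varepsilon n)\le R_j+\varepsilon$ for every $k$-sparse task.*

*(iii) If $n\ge CN_+$, then $\mathsf R(n,\varepsilon n)\le R_k+\varepsilon$ for every $k$-sparse task.*

The proof is completed in Appendix E. The risk descends a staircase $R_0,R_1,\dots$, with steps at the powers of $d_0$. Between $N_-$ and $N_+$ it skips all remaining steps and drops to the Bayes risk.

**Corollary 1 (Sample complexity).** *Let $Y=g(X_1,\dots,X_k)$, where $g$ has threshold degree $r\ge1$, and fix $0<\varepsilon<2^{-k-1}$. If $d_0\ge C$ and $d\ge Cd_0L$, the least $n$ with $\inf_\alpha\mathsf R(n,\alpha)\le\varepsilon$ lies between $n_\star/(C\sqrt{\log d_0})$ and $Cn_\star\log^2d_0$, with $n_\star$ as in (1).*

**Remark 1 (Are deeper and narrower networks better?).** Fix the number of weights, of order $P=Ld^2$. Up to logarithms, the threshold is

$$
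\min\big\{d_0^{1/2}(PL)^{1/4},\ P^{1/2}L^{-3/2}\big\}.
$$

Trading width for depth raises it while $L^3\ll d/d_0$ and lowers it once $L^3\gg d/d_0$. The principle suggested in [1] thus holds in this model beyond the crossover and is reversed before it. This does not conflict with the upper bounds proved there, which concern noisy networks.

**Example 1 (Sparse parity).** Take the parity of four bits and width $d=d_0^4$. Up to logarithms, the sample complexity is as follows.

| Depth $L$ | constant | $d_0$ | $d_0^2$ | $d_0^3/C$ |
|---|---|---|---|---|
| Samples | $d_0^{5/2}$ | $d_0^3$ | $d_0^2$ | $d_0$ |

**Remark 2 (Generalization error).** In the regime of part (i), the proof shows that $\alpha=\infty$ interpolates with probability at least $1-\varepsilon$. The generalization error itself is then at least $R_j-2\varepsilon$. By [2], $\mathsf I(W;D_n)\ge2n(R_j-2\varepsilon)_+^2$.

## IV. Converse via Concentration of the Internal Representations

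For standard Gaussians $z,z'$ with correlation $\rho$, we have [18]

$$
\mathbb E|z||z'|=\kappa(\rho):=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).
$$

At infinite width, an input correlation $\rho$ becomes $\psi_l(\rho)$ at layer $l$, where

$$
\psi_0(\rho)=\rho,\qquad \psi_{l+1}=(1-\eta)\psi_l+\eta\,\kappa(\psi_l).
$$

**Lemma 1 (Infinite-width kernel).** *For $l\le L$, the function $\psi_l$ is 1-Lipschitz on $[-1,1]$ and equals $\sum_i\beta_{l,i}\rho^i$, with nonnegative coefficients summing to one. There are $c_i>0$, depending only on $i$ and $\nu$, such that (a) $\beta_{l,1}\ge e^{-2\nu}$; (b) $\beta_{l,2i}\ge c_i$ for $l\ge L/2$; and (c) $\beta_{L,i}\ge c_i$.*

Thus the infinite-width kernel gives each degree a comparable weight at every depth. The dependence on $L$ in Theorem 1 is a finite-width effect.

**Theorem 2 (Spectral concentration).** *Fix an integer $q\ge1$. Feed the network $n$ unit vectors in place of $T_0$. Let $G$ be their Gram matrix and $K_l$ the Gram matrix at layer $l$. Put*

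$$
\mu=\max_{a\ne b}|G_{ab}|,\qquad \Lambda=\|G\|_{\rm op},\qquad L_*=L+\frac{\Lambda\log(e^2\Lambda)}{L}.
$$

*There are constants $c,C$, depending only on $q$ and $\nu$, such that if $\mu\le c$ and $n\mu^q\le1$, then for every $t\in(0,\frac12]$ the event*

$$
(1-t)\,\psi_L(G)\preceq K_L\preceq(1+t)\,\psi_L(G)\tag{2}
$$

*fails with probability at most $\exp(Cn-ct^2d/L_*)$. This holds under the prior, and also under the Gibbs posterior for any labels and any $\alpha$.*

The proof is in Appendix B. The difficulty is that $\psi_l(G)$ has eigenvalues on many scales between $1$ and $n$, and the nonlinearity mixes the corresponding eigenspaces. We use a norm that respects these scales and is submultiplicative for the entrywise product. The nonlinear drift is Lipschitz in this norm, so the fluctuations of successive layers accumulate as a martingale.

For random inputs, $\Lambda$ has order $1+n/d_0$. The condition $n\ll d/L_*$ then produces both terms of $N_-$, and leads to the following bound.

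**Proposition 1 (Prior mass of accurate networks).** *Fix $j\ge0$ and $\varepsilon\in(0,1)$. If $d_0\ge C$ and $d\ge d_0L$, then for every task*

$$
\pi(\mathcal L_{\mathsf P}\le R_j-\varepsilon)\le\exp\big(-c\min\{d_0^{\,j+1},N_-\}\big).
$$

## V. Matching Upper Bounds

For a Boolean function $f$, define its information cost by

$$
\mathsf C_\varepsilon(f)=\inf\big\{\mathsf D_{\mathsf{KL}}(Q\|\pi):\ \mathbb P_{W\sim Q,\,X}(\hat Y\ne f(X))\le\varepsilon\big\}.
$$

The Gibbs algorithm competes with every law $Q$, so it suffices to construct inexpensive ones.

**Proposition 2 (Three mechanisms).** *Fix $j,k,\varepsilon$ and let $f(x)=g(x_1,\dots,x_k)$. If $d_0\ge C$ and $d\ge Cd_0L$, then:*

*(a) $\mathsf C_\varepsilon(f)\le Cd_0^{\,j}$, provided $g$ has threshold degree at most $j$ and $Cd_0^{\,j}\le N_-$;*

*(b) $\mathsf C_\varepsilon(f)\le C\sqrt{d_0dL}$;*

*(c) $\mathsf C_\varepsilon(f)\le C(d/L)\log^2d_0$.*

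The proof is in Appendix D. Part (a) shifts only the output weights. Part (b) also gives large weights to $2^{k+1}$ neurons in the last hidden layer. Part (c) stretches $k+1$ directions by a factor $1+\gamma$ in each of order $L$ layers. The logarithmic gain has order $L\gamma$, while the cost has order $Ld\gamma^2$. A given gain therefore becomes cheaper when spread over more layers.

## VI. Concluding Remarks

For the networks studied here, the effect of architecture on the Gibbs algorithm is captured by the single quantity $\min\{\sqrt{d_0dL},d/L\}$, which is not monotone in depth.

Our bounds differ by logarithmic factors and assume $L\le d/(Cd_0)$. They cover the unshaped ReLU only at fixed depth, since the constants depend on $\nu$. They are also purely statistical, and do not show that the posterior can be sampled efficiently or that gradient descent has the same threshold.

## Appendix

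### A. Proof of Lemma 1

From $\kappa(0)=2/\pi$ and $\kappa'(\rho)=\frac2\pi\arcsin\rho$, the function $\kappa$ is 1-Lipschitz and equals $\sum_i\kappa_i\rho^{2i}$, with all $\kappa_i>0$ and $\sum_i\kappa_i=1$. The first claims follow by induction.

Unrolling the recursion gives

$$
\psi_l(\rho)=(1-\eta)^l\rho+\eta\sum_{s<l}(1-\eta)^{l-1-s}\kappa(\psi_s(\rho)).
$$

Since $\eta\le1/2$, we have $(1-\eta)^L\ge e^{-2\nu}$, which proves (a). The coefficient of $\rho^{2i}$ in $\kappa(\psi_s)$ is at least $\kappa_i\beta_{s,1}^{2i}$, which proves (b).

The coefficient of $\rho^i$ in $\kappa(\psi_s)$ is at least $\kappa_i\beta_{s,0}^i\beta_{s,1}^i$. By (a) and (b), this is bounded below for $s\ge L/2$. There are $\lfloor L/2\rfloor\ge L/3$ such indices $s<L$, which proves (c). ∎

### B. Proof of Theorem 2

Let $S=J+G+\dots+G^{\circ q}+I$. For a matrix $A$ and a vector $v$, define

$$
\|A\|_S=\|S^{-1/2}AS^{-1/2}\|_{\rm op},\qquad \|v\|_S=\|S^{-1/2}v\|.
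$$

We track $\Delta_l=K_l-\psi_l(G)$ through

$$
\omega_l=\max\{\|\Delta_l\|_S,\ \|\operatorname{diag}\Delta_l\|_S\}.
$$

**Step 1: The entrywise product.** For $i\ge q$,

$$
\|G^{\circ i}-I\|_{\rm op}\le n\mu^i\le\mu^{i-q}.\tag{3}
$$

Hence $G^{\circ i}\preceq2S$ for all $i\ge0$. It follows that $S\circ S\preceq CS$ and $\psi_l(G)\preceq2S$. Lemma 1(c), together with (3) for $i=q+1$, gives

$$
\psi_L(G)\succeq cS.\tag{4}
$$

The inequality $\|A\|_S\le1$ is equivalent to $\begin{pmatrix}S&A\\A^\top&S\end{pmatrix}\succeq0$. Applying the Schur product theorem to two such block matrices and using $S\circ S\preceq CS$, we obtain

$$
\|A\circ B\|_S\le C\|A\|_S\|B\|_S.\tag{5}
$$

Since $S\succeq I$, $S\succeq J$, and $S_{aa}=q+2$, we also have

$$
\|A\|_S\le\|A\|_{\rm op},\qquad |A_{ab}|\le C\|A\|_S,\qquad \|v\mathbf 1^\top\|_S\le\|v\|_S.\tag{6}
$$

**Step 2: The drift.** Let $\sigma_1(z)=|z|$ and $\sigma_2(z)=z|z|$. For $z\sim\mathcal N(0,K)$, put $\mathcal E_i(K)=\mathbb E\,\sigma_i(z)\sigma_i(z)^\top$. We claim that there is a constant $\bar\omega>0$ such that $\omega_l\le\bar\omega$ implies

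$$
\|\mathcal E_i(K_l)-\mathcal E_i(\psi_l(G))\|_S\le C\omega_l,\qquad \mathcal E_i(K_l)\preceq CS\qquad(i=1,2).\tag{7}
$$

By homogeneity and the Hermite expansion,

$$
\mathcal E_i(K)_{ab}=(K_{aa}K_{bb})^{i/2}F_i\big(K_{ab}/\sqrt{K_{aa}K_{bb}}\big),
$$

where $F_i$ is a power series with nonnegative coefficients of sum at most 3. In particular, $\mathcal E_i(\psi_l(G))\preceq6S$, so the second claim follows from the first. Consider

$$
H(\rho,u,v,w)=\big((1+v)(1+w)\big)^{i/2}F_i\Big(\frac{\psi_l(\rho)+u}{\sqrt{(1+v)(1+w)}}\Big)-F_i(\psi_l(\rho)).
$$

For complex $|\rho|\le1/2$, Lemma 1(a) gives

$$
|\psi_l(\rho)|\le1-e^{-2\nu}/2.\tag{8}
$$

So $H$ is holomorphic and bounded on a polydisc of some radius $r_0>0$, uniformly in $l$ and $L$. By Cauchy's estimates, its Taylor coefficients of total degree $s$ have modulus at most $Cr_0^{-s}$. Since $H(\rho,0,0,0)=0$, every monomial contains $u$, $v$, or $w$.

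Let $D=(\operatorname{diag}\Delta_l)\mathbf 1^\top$, and substitute $(G-I,\Delta_l,D,D^\top)$ into this series using entrywise products. If $\mu\le r_0/2$, then (3) gives

$$
\sum_{s\ge0}r_0^{-s}\|(G-I)^{\circ s}\|_S\le C.
$$

By (5) and (6), each factor $\Delta_l$, $D$, or $D^\top$ multiplies the norm by at most $C\omega_l$. For small $\bar\omega$, the series therefore converges to a matrix of norm at most $C\omega_l$.

Off the diagonal, this matrix equals $\mathcal E_i(K_l)-\mathcal E_i(\psi_l(G))$. The diagonal entries of both matrices are $O(\omega_l)$ by (6). Correcting the diagonal costs at most $C\omega_l$, again by (6). This proves (7).

**Step 3: Tails of one neuron.** Suppose $\omega_l\le\bar\omega$. Let $z\sim\mathcal N(0,K_l)$ and $u^\top Su=1$, so that $\|u\|\le1$ and $|\langle u,\mathbf 1\rangle|\le1$. Put $B_i=\langle u,\sigma_i(z)\rangle$. We claim that for $p\ge2$,

$$
\|B_i\|_{L^2}\le C,\qquad \|B_i\|_{L^p}\le Cp^{i/2}\sqrt\Lambda.\tag{9}
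$$

The first bound follows from (7). The second is immediate if $n=1$, so assume $n\ge2$.

Let $P=I-J/n$. The Schur product theorem gives $G^{\circ s}\preceq\Lambda I$ for $s\ge1$. Consequently,

$$
PK_lP\preceq C\,PSP\preceq C\Lambda I.
$$

Write $z=\bar z\mathbf 1+Pz$ and $\bar z=s_0\zeta$, where $\zeta$ is standard Gaussian and $0\le s_0\le C$. Decompose $Pz=v\zeta+y$ with $y$ independent of $\zeta$. Then $\|v\|^2\le C\Lambda$.

Let $\zeta'$ be a new independent standard Gaussian, and set $\tilde z=\bar z\mathbf 1+v\zeta'+y$. All coordinates of $z$ and $\tilde z$ have bounded variance, and $|\sigma_i'(x)|\le2|x|^{i-1}$. Thus $\tilde B_i=\langle u,\sigma_i(\tilde z)\rangle$ satisfies

$$
\|B_i-\tilde B_i\|_{L^p}\le Cp^{i/2}\sum_a|u_av_a|\le Cp^{i/2}\sqrt\Lambda.
$$

Given $\bar z$, the vector $\tilde z$ is Gaussian with covariance $PK_lP$. For a locally Lipschitz function $F$ of a standard Gaussian vector, the Maurey–Pisier inequality [19] states that $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\big\|\|\nabla F\|\big\|_{L^p}$. Here the squared gradient is at most $C\Lambda\sum_au_a^2|\tilde z_a|^{2i-2}$. Therefore

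$$
\|\tilde B_i-\mathbb E[\tilde B_i\mid\bar z]\|_{L^p}\le Cp^{i/2}\sqrt\Lambda.
$$

It remains to bound the conditional mean. The conditional variance of $\tilde z_a$ is

$$
s_a^2=(K_l)_{aa}-s_0^2-2s_0v_a.
$$

Let $\bar s^2$ be the average of these variances. Since $\|P\operatorname{diag}\Delta_l\|\le\|PS^{1/2}\|_{\rm op}\,\omega_l\le C\sqrt\Lambda$, we have $\sum_a(s_a^2-\bar s^2)^2\le C\Lambda$. By (6) and (8), after decreasing $\bar\omega$ if necessary,

$$
\bar s^2=\frac1{2n^2}\sum_{a,b}\mathbb E(z_a-z_b)^2\ge c.
$$

Hence $\sum_a(s_a-\bar s)^2\le C\Lambda$.

The conditional mean equals $\sum_au_a\mathbb E_\xi\,\sigma_i(\bar z+s_a\xi)$, with $\xi$ standard Gaussian. Replacing every $s_a$ by $\bar s$ changes it by at most $C\sqrt\Lambda(1+|\bar z|)^{i-1}$. The resulting sum has modulus at most $C|\langle u,\mathbf 1\rangle|(1+|\bar z|)^i$. This proves (9).

**Step 4: A Bernstein bound.** Put $\chi=\log(e^2\Lambda)\ge2$ and $\chi'=\chi/(\chi-1)$. Interpolation and (9) give

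$$
\|B_i\|_{L^{2\chi'}}\le\|B_i\|_{L^2}^{1-2/\chi}\|B_i\|_{L^4}^{2/\chi}\le C.
$$

By Hölder's inequality, $\mathbb E|B_i|^{2+s}\le C\big(C(s\chi)^{i/2}\sqrt\Lambda\big)^s$ for $s\ge1$. For integers $p\ge2$, this yields

$$
\mathbb E(\eta B_1^2)^p\le\frac{(Cp)^p}{L}\Big(\frac{\chi\Lambda}L\Big)^{p-1},\qquad 
\mathbb E|\sqrt\eta B_2|^p\le\frac{(Cp)^p}{L}\Big(\chi\sqrt{\frac\Lambda L}\Big)^{p-2}.
$$

Considering $\Lambda\ge L$ and $\Lambda<L$ separately shows that $\chi\sqrt{\Lambda/L}\le2L_*$.

The two variables we need are

$$
U=\langle u,\phi(z)\rangle^2\le2\langle u,z\rangle^2+2\eta B_1^2,\qquad 
U'=\sum_au_a\phi(z_a)^2=\sum_au_az_a^2+2\sqrt{\eta(1-\eta)}\,B_2 .
$$

The Gaussian $\langle u,z\rangle$ has bounded variance. The quadratic form $\sum_au_az_a^2$ has variance $2u^\top(K_l\circ K_l)u\le C$ by (5), so its centered $L^p$ norm is at most $Cp$ by hypercontractivity [20].

Since $L_*\ge L$, the centered $p$th absolute moments of $U$ and $U'$ are at most $(Cp)^pL_*^{p-1}/L$. Summing the exponential series gives

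$$
\mathbb Ee^{\lambda(U-\mathbb EU)}\le e^{C\lambda^2L_*/L}\qquad\text{for }|\lambda|\le c/L_*,\tag{10}
$$

and the same bound holds for $U'$.

**Step 5: Summing over layers.** Given the first $l$ layers, $K_{l+1}$ is an average of $d$ independent copies of $\phi(z)\phi(z)^\top$. Its conditional mean is $(1-\eta)K_l+\eta\mathcal E_1(K_l)$. Hence

$$
\Delta_l=M_l+\eta\sum_{s<l}\big[\mathcal E_1(K_s)-\mathcal E_1(\psi_s(G))-\Delta_s\big],\tag{11}
$$

where $M_l$ is a martingale. The bracket has zero diagonal.

Let $\tau$ be the first $l$ with $\omega_l>\bar\omega$, or $L$ if there is none. Before time $\tau$, (10) applies to each of at most $Ld$ neurons. For $\delta\in(0,1)$, the maximal inequality for exponential supermartingales, with $\lambda=\pm c\delta/L_*$, gives

$$
\mathbb P\Big(\max_{l\le\tau}|u^\top M_lu|>\delta\Big)\le2e^{-c\delta^2d/L_*}.
$$

The same bound holds for $\langle u,\operatorname{diag}M_l\rangle$.

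Take a union bound over $u=S^{-1/2}u'$, with $u'$ in a $1/4$-net of the unit sphere of size at most $9^n$ [21]. Outside an event of probability $4\cdot9^ne^{-c\delta^2d/L_*}$, both $\|M_l\|_S$ and $\|\operatorname{diag}M_l\|_S$ are at most $2\delta$ for all $l\le\tau$. Then (7) and (11) give

$$
\omega_l\le2\delta+C\eta\sum_{s<l}\omega_s.
$$

By Grönwall's inequality, $\omega_l\le C\delta$ for all $l\le\tau$. Choosing $\delta=ct$ forces $\tau=L$, and (4) yields (2). This proves the theorem under the prior.

**Step 6: The posterior.** Suppose that (2) has prior probability at least $1/2$. Given the hidden layers, the $n$ real-valued outputs have law $\mathcal N(0,K_L)$. On (2) we have $K_L\succeq cI$, and $\det K_L\le(3/2)^n$ by Hadamard's inequality. The output density is therefore at least $e^{-Cn}$ on $[-1,1]^n$. Each orthant contains unit volume of this cube, so for every labeling and every $\alpha$,

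$$
\pi(\mathcal L_{\mathsf E}=0)\ge e^{-Cn},\qquad \frac{dP^\alpha_{W|D_n}}{d\pi}\le e^{Cn}.\tag{12}
$$

This transfers the bound to the posterior. If (2) has prior probability below $1/2$, the prior failure bound exceeds $1/2$, and the claim is trivial after increasing $C$. ∎

### C. Proof of Proposition 1

Set $q=3j+6$. Call $m\le d_0^{\,j+2}$ inputs *regular* if $\mu\le d_0^{-1/3}$ and $\Lambda\le C_0(1+m/d_0)$, for a suitable absolute constant $C_0$.

**Lemma 2 (Random inputs).** *Independent uniform inputs are regular with probability tending to one as $d_0\to\infty$, uniformly in $m\le d_0^{\,j+2}$. For each $t\in(0,\frac12]$ there is $c_t>0$ such that, for large $d_0$ and $m\le c_tN_-$ regular inputs, (2) fails with prior probability at most $e^{-m}$.*

*Proof.* The bound on $\mu$ follows from Hoeffding's inequality and a union bound. An $m\times d_0$ matrix of independent signs has norm at most $C(\sqrt m+\sqrt{d_0})$ with probability at least $1-2e^{-d_0}$ [21]. The constant coordinate adds at most $\sqrt m$, which gives the bound on $\Lambda$.

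Regular inputs satisfy $m\mu^q\le1$. Treating $m\le d_0$ and $m>d_0$ separately, we get, for $c_t\le1$,

$$
mL_*\le CmL+\frac{Cm^2\log d_0}{d_0L}\le Cc_td.
$$

Now apply Theorem 2 with $c_t$ small. ∎

Let $t\le1/4$ be a constant chosen below, and put $m=\lfloor\min\{d_0^{\,j+1},c_tN_-\}\rfloor$. Since $d\ge d_0L$, we have $m\to\infty$ with $d_0$.

Draw $m$ examples independently of $W\sim\pi$. Let $\mathcal A$ be the event that the error rate on them is at most $R_j-3\varepsilon/4$. For every fixed network with $\mathcal L_{\mathsf P}\le R_j-\varepsilon$, with probability at least $1/2$ the inputs are regular and $\mathcal A$ occurs. Therefore

$$
\pi(\mathcal L_{\mathsf P}\le R_j-\varepsilon)\le2\,\mathbb P(\mathcal A,\ \text{regular}).\tag{13}
$$

**Comparison with a noisy polynomial.** Let $\lambda=\sum_{i>q}\beta_{L,i}\ge c$. Let $p$ be the centered Gaussian process on the cube with covariance

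$$
\sum_{i\le q}\beta_{L,i}\Big(\frac{1+\langle x,x'\rangle}{d_0+1}\Big)^i.
$$

Write $\mathbb P'$ for the model that predicts $\operatorname{sign}(p(X_a)+\sqrt\lambda\,\zeta_a)$ on example $a$, with independent standard Gaussians $\zeta_a$. Given the inputs, its real-valued outputs have covariance

$$
\Sigma=\sum_{i\le q}\beta_{L,i}G^{\circ i}+\lambda I.
$$

For regular inputs, (3) gives $\|\psi_L(G)-\Sigma\|_{\rm op}\le\lambda\mu$. So for large $d_0$, (2) implies $(1-2t)\Sigma\preceq K_L\preceq(1+2t)\Sigma$. The density of $\mathcal N(0,K_L)$ is then at most $e^{4tm}$ times that of $\mathcal N(0,(1+2t)\Sigma)$. Signs are invariant under scaling, so

$$
\mathbb P(\mathcal A,\ \text{regular})\le e^{-m}+e^{4tm}\,\mathbb P'(\mathcal A).\tag{14}
$$

**Risk of the noisy polynomial.** The covariance of $p$ is a symmetric polynomial of degree at most $q$ in the products $x_ix_i'$. Hence the Fourier–Walsh coefficients of $p$ are independent, vanish above degree $q$, and have variances depending only on their degree. These variances sum to at most one.

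Split $p=p_{\le j}+p_{>j}$ by degree. Each coefficient of $p_{>j}$ has variance at most $1/\binom{d_0}{j+1}$, and the variance of $p_{>j}(x)$ does not depend on $x$.

Given $p$, the errors under $\mathbb P'$ are independent with mean

$$
R(p)=\mathbb E_{X,Y}\,\Phi\big(-Yp(X)/\sqrt\lambda\big),
$$

where $\Phi$ is the standard Gaussian distribution function. The conditional mean $\mathbb E[R(p)\mid p_{\le j}]$ is the risk of $\operatorname{sign}(p_{\le j}(X)+s\zeta)$, for a constant $s$ and an independent Gaussian $\zeta$. For each value of $\zeta$ this is a polynomial classifier of degree at most $j$. So the conditional mean is at least $R_j$.

As a function of the standardized coefficients of $p_{>j}$, the quantity $R(p)$ is $Cd_0^{-(j+1)/2}$-Lipschitz. Gaussian concentration gives

$$
\mathbb P'\big(R(p)\le R_j-\varepsilon/4\big)\le e^{-c\varepsilon^2d_0^{j+1}}.
$$

Combining this with Hoeffding's inequality, $\mathbb P'(\mathcal A)\le2e^{-c\varepsilon^2m}$, where $c$ does not depend on $t$. Choose $t\le c\varepsilon^2/8$ and apply (13) and (14). ∎

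### D. Proof of Proposition 2

**The output layer.** In each part we construct a law $Q_0$ of the hidden weights and a vector $w$ determined by them. We arrange that some positive multiple $h$ of $T_L$ satisfies

$$
\mathbb E\|h\|^2\le C,\qquad \mathbb P\big(f(X)\langle w,h\rangle<\tfrac12\big)\le\varepsilon/2.\tag{15}
$$

Draw $W_{L+1}\sim\mathcal N(C_\varepsilon w,I)$, with $C_\varepsilon$ large. By Chebyshev's inequality, the prediction differs from $f(X)$ with probability at most $\varepsilon$. The chain rule then gives

$$
\mathsf C_\varepsilon(f)\le\mathsf D_{\mathsf{KL}}(Q_0\|\pi)+C\,\mathbb E\|w\|^2,\tag{16}
$$

where $\pi$ also denotes the prior on the hidden weights.

**Part (a).** Let $Q_0=\pi$. There are finitely many functions $g$, so we may choose a polynomial $p$ in $x_1,\dots,x_k$ with degree at most $j$, bounded coefficients, and $fp\ge1$. Using the constant input coordinate, write $p(x)=\langle\theta,T_0^{\otimes j}\rangle$ with $\|\theta\|^2\le Cd_0^{\,j}$.

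Let $\mathbf p$ be the vector of values of $p$ on $m$ inputs. If (2) holds with $t=1/2$, Lemma 1(c) gives

$$
\mathbf p\mathbf p^\top\preceq\|\theta\|^2G^{\circ j}\preceq B^2K_L,\qquad B^2:=Cd_0^{\,j}\ge1 .
$$

So some $w$ with $\|w\|\le B$ satisfies $\langle w,T_L\rangle=p$ on all $m$ inputs. Take $m=\lceil B^2/\delta^2\rceil$ independent inputs, with $\delta=\varepsilon/12$. By Lemma 2, such a $w$ exists with probability at least $1-\delta$.

Consider the ramp loss $\min\{1,(1-f(x)\langle w,T_L\rangle)_+\}$. For fixed hidden weights, symmetrization and contraction [22, Ch. 26] bound the expected maximal gap between its population and empirical means, over $\|w\|\le B$, by $2B(\mathbb E_X\|T_L\|^2/m)^{1/2}$.

Since $\mathbb E\|T_L\|^2=1$, the population minimizer $w$ in this ball has expected ramp loss at most $3\delta$. Markov's inequality gives (15) with $h=T_L$, and (16) proves (a).

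The other two parts use the following estimates. Let $Z_1,\dots,Z_L$ be independent standard Gaussian matrices with the shapes of the hidden weights, and put

$$
\Pi_l=\frac{Z_l\cdots Z_1}{((1-\eta)d)^{l/2}}.
$$

**Lemma 3 (Propagation).** *Let $L\le d$ and let $a,a',h_0,h_0'$ be unit vectors. Define $h_{l+1}=\phi(Z_{l+1}H_lh_l)/\sqrt d$, and similarly $h_l'$, where $H_l$ is symmetric, determined by $Z_1,\dots,Z_l$, and satisfies $\|H_l\|_{\rm op}\le1$. Then:*

*(i) $\mathbb E\max_l\big((1-\eta)^l\langle\Pi_la,\Pi_la'\rangle-\langle a,a'\rangle\big)^2\le CL/d$.*

*(ii) If $H_l\Pi_la=\Pi_la$ for all $l$, then $\mathbb E\max_l\big(\langle\Pi_la,h_l\rangle-\langle a,h_0\rangle\big)^2\le CL/d$.*

*(iii) If all $H_l=I$ and $\delta\in(0,1)$, then $\max_l|\langle h_l,h_l'\rangle-\psi_l(\langle h_0,h_0'\rangle)|\le\delta$ with probability at least $1-CL/(d\delta^2)$.*

*Proof.* One layer multiplies the fourth moment of the norm of each vector by at most $(1-\eta)^{-2}(1+C/d)$. These moments therefore stay bounded.

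Each inner product is conditionally an average of $d$ independent terms. The increments of its martingale part thus have second moment at most $C/d$. Doob's inequality bounds the expected squared maximum of that martingale by $CL/d$. The processes in (i) and (ii) are themselves martingales, which proves those claims.

In (iii), the squared norms are martingales. The drift of $\langle h_l,h_l'\rangle$ is

$$
\eta\Big[\|h_l\|\|h_l'\|\,\kappa\Big(\frac{\langle h_l,h_l'\rangle}{\|h_l\|\|h_l'\|}\Big)-\langle h_l,h_l'\rangle\Big].
$$

The bracket is Lipschitz in the three Gram entries while both squared norms lie in $[\frac12,\frac32]$. If the three martingale parts stay below $c\delta$ in modulus, Grönwall's inequality gives (iii). ∎

**Part (b).** Take $W_l=Z_l$ for $l<L$. For $y\in\{\pm1\}^k$, let

$$
a_y=\sqrt{d_0+1}\,(1-k,y,0,\dots,0).
$$

Then $\langle a_y,T_0\rangle_+$ is the indicator that $(X_1,\dots,X_k)=y$. By Lemma 3(ii), the variable $t_y=\langle\Pi_{L-1}a_y,T_{L-1}\rangle$ satisfies

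$$
\mathbb E\big(t_y-\langle a_y,T_0\rangle\big)^2\le Cd_0L/d.
$$

We have the identity

$$
z_+=c_+\phi(z)+c_-\phi(-z),\qquad c_\pm=\frac1{4\sqrt\eta}\pm\frac1{4\sqrt{1-\eta}},
$$

with $|c_\pm|\le C\sqrt L$. Put $A=(dL/d_0)^{1/4}$. Assign two neurons of layer $L$ to each $y$, and shift the means of their weight vectors by $\pm A\Pi_{L-1}a_y$. Let $w$ have entries $g(y)c_\pm\sqrt d/A$ at these neurons and zero elsewhere. Then

$$
\langle w,T_L\rangle=\sum_yg(y)\sum_\pm c_\pm\,\phi\big(\pm t_y+\zeta_{y,\pm}/A\big),\qquad \mathbb E\zeta_{y,\pm}^2=1.
$$

Since $\phi$ is $\sqrt2$-Lipschitz,

$$
\mathbb E\big(\langle w,T_L\rangle-f(X)\big)^2\le C\Big(\frac{d_0L}d+\frac L{A^2}\Big)\le C\sqrt{\frac{d_0L}d}.
$$

Also $\mathbb E\|T_L\|^2\le C(1+A^2/d)\le C$. So (15) holds with $h=T_L$ when $d/(d_0L)$ is large. The right side of (16) is at most $C(A^2d_0+dL/A^2)\le C\sqrt{d_0dL}$, which proves (b).

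**Part (c).** Let $\delta>0$ be a small constant, and put $m=\lfloor\delta L\rfloor$. Constants depending on $\delta$ are marked with a subscript.

If $m<\log d_0$, then $L\le C_\delta\log d_0$. In that case $\sqrt{d_0dL}\le d\le C_\delta(d/L)\log d_0$, and (b) suffices. Assume $m\ge\log d_0$.

*Amplification.* Let the columns of $E_0$ be the first $k+1$ coordinate vectors. Put $E_l=\Pi_lE_0$, and let $P_l$ be the orthogonal projection onto its range. For a fixed input $x$, the vector $v=E_0^\top T_0$ has $\|v\|^2=(k+1)/(d_0+1)$, which does not depend on $x$.

Define $\gamma>0$ by $(1+\gamma)^{-2m}=\delta\|v\|^2$. Then $\gamma\le2\log d_0/m$ for large $d_0$. Under $Q_0$, set

$$
W_{l+1}=Z_{l+1}(I+\gamma P_l)\quad(l<m),\qquad W_{l+1}=Z_{l+1}\quad(m\le l<L).
$$

The matrices $W_1,\dots,W_l$ and $Z_1,\dots,Z_l$ determine each other. Given them, the rows of a modified layer are independent $\mathcal N(0,(I+\gamma P_l)^2)$. Each row has divergence at most $(k+1)\gamma^2$ from the prior. Hence

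$$
\mathsf D_{\mathsf{KL}}(Q_0\|\pi)\le md(k+1)\gamma^2\le C_\delta\frac dL\log^2d_0.\tag{17}
$$

For $l\le m$, the vectors $h_l=T_l/(1+\gamma)^l$ follow the recursion of Lemma 3 with $H_l=(I+\gamma P_l)/(1+\gamma)$, which fixes the columns of $E_l$. Let $\Omega_l$ be the event that, for all $s\le l$,

$$
\|E_s^\top h_s-v\|\le\delta\|v\|,\qquad \|(1-\eta)^sE_s^\top E_s-I\|_{\rm op}\le\delta.
$$

Lemma 3 gives $\mathbb P(\Omega_m^c)\le Cd_0L/(d\delta^2)$, which is at most $\delta$ when $d/(d_0L)$ is large.

Since $m\eta\le\nu\delta$, on $\Omega_l$ we have $\|E_l^\top E_l-I\|_{\rm op}\le C\delta$, and hence $\|P_lh_l\|^2\le(1+C\delta)\|v\|^2$. With $\vartheta=(1+\gamma)^{-2}$,

$$
\mathbb E\big[\|h_{l+1}\|^2\mid Z_1,\dots,Z_l\big]=\vartheta\|h_l\|^2+(1-\vartheta)\|P_lh_l\|^2.
$$

Iterating over the decreasing events $\Omega_l$ and using $\vartheta^m=\delta\|v\|^2$, we obtain

$$
\mathbb E\big[\|h_m\|^2;\Omega_m\big]\le(1+C\delta)\|v\|^2.
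$$

On $\Omega_m$, expanding the square gives $\|h_m-E_mv\|^2\le\|h_m\|^2-(1-C\delta)\|v\|^2$. Therefore

$$
\mathbb E\big[\|h_m-E_mv\|^2;\Omega_m\big]\le C\delta\|v\|^2.
$$

For $y\in\{\pm1\}^k$, define the unit vector

$$
u_y=E_m(E_m^\top E_m)^{-1/2}\frac{(1,y)}{\sqrt{k+1}}.
$$

These vectors depend only on the weights. By Markov's inequality, with probability at least $1-C\sqrt\delta$,

$$
\big\|T_m/\|T_m\|-u_{(x_1,\dots,x_k)}\big\|\le C\delta^{1/4}.\tag{18}
$$

*Readout.* The Gram matrix $\Gamma$ of the $u_y$ is deterministic, with off-diagonal entries of modulus at most $(k-1)/(k+1)$. So $\Gamma^{\circ2i}\succeq I/2$ for some $i=i(k)$, and Lemma 1(b) gives $\psi_{L-m}(\Gamma)\succeq cI$. The system $\psi_{L-m}(\Gamma)\,b=(g(y))_y$ thus has a solution with $\|b\|\le C$.

Let $\Psi$ be the map computed by the last $L-m$ hidden layers. Put

$$
w=\sum_yb_y\Psi(u_y),\qquad h=\Psi(T_m/\|T_m\|),
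$$

with $h=0$ if $T_m=0$. By homogeneity, $h$ is a positive multiple of $T_L$. Moreover, $\mathbb E\|h\|^2\le1$ and $\mathbb E\|w\|^2\le C$.

Condition on the first $m$ layers and apply Lemma 3(iii) to $\Psi$. Together with (18) and the Lipschitz property of $\psi_{L-m}$, this gives

$$
|\langle w,h\rangle-f(x)|\le C\delta^{1/4}
$$

with probability at least $1-C\sqrt\delta$. For small $\delta$, this implies (15). Equations (16) and (17) prove (c). ∎

### E. Proofs of Theorem 1 and Corollary 1

**Theorem 1(i).** By Lemma 2 with $t=1/2$, the training inputs are regular with probability at least $1-\varepsilon/4$, and then (12) holds. Proposition 1 gives

$$
P^\alpha_{W|D_n}\big(\mathcal L_{\mathsf P}\le R_j-\varepsilon/2\big)\le\exp\big(C'n-c\min\{d_0^{\,j+1},N_-\}\big).
$$

This is at most $\varepsilon/4$ when the constant in the theorem is large enough. Hence $\mathsf R(n,\alpha)\ge R_j-\varepsilon$.

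**Theorem 1(ii) and (iii).** We use the standard PAC-Bayes argument [4]. Hoeffding's lemma and the Donsker–Varadhan inequality give

$$
\mathsf R(n,\alpha)\le\mathbb E\Big[\mathcal L_{\mathsf E}(W)+\frac{\mathsf D_{\mathsf{KL}}(P^\alpha_{W|D_n}\|\pi)}\alpha\Big]+\frac\alpha{8n}.
$$

For each dataset, the Gibbs posterior minimizes $\mathbb E_Q\mathcal L_{\mathsf E}+\mathsf D_{\mathsf{KL}}(Q\|\pi)/\alpha$ over $Q$. Taking $\alpha=\varepsilon n$, we get for every $f$

$$
\mathsf R(n,\varepsilon n)\le\mathbb P(f(X)\ne Y)+\frac\varepsilon2+\frac{\mathsf C_{\varepsilon/2}(f)}{\varepsilon n}+\frac\varepsilon8.
$$

For (iii), let $f$ be the Bayes classifier and apply Proposition 2(b) and (c).

For (ii), note that $(X_1,\dots,X_k,Y)$ is independent of the other coordinates. The risk of a polynomial classifier is therefore the average risk of its restrictions obtained by fixing those coordinates. So $R_j$ is attained by a function of the first $k$ coordinates with threshold degree at most $j$. Apply Proposition 2(a). ∎

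**Corollary 1.** Each such restriction of a classifier of degree below $r$ errs on at least one of the $2^k$ patterns. Thus $R_{r-1}\ge2^{-k}>2\varepsilon$, and Theorem 1(i) gives the lower bound.

If $Cd_0^{\,r}\le N_-$, then $n_\star=d_0^{\,r}$, and Theorem 1(ii) gives the upper bound because $R_r=0$. Otherwise $N_-\le Cn_\star$, so $N_+\le Cn_\star\log^2d_0$, and Theorem 1(iii) applies. ∎
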